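# Prox-regularized penalty methods for elliptic control problems with bounded control set: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hettich, Kaplan and Tichatschke proved weak convergence of one-step and multi-step prox-regularized penalty methods for linear-quadratic elliptic control problems with distributed control, Dirichlet conditions, a bounded convex control set and a convex state constraint of Slater type. We give a short, self-contained proof of their theorem. It uses no adjoint state, no multiplier and no elliptic regularity. It also works under weaker conditions on the parameters, which contain no constant depending on the problem.

**Keywords:** distributed control, state constraints, penalty methods, proximal point method, weak convergence.

## 1. Introduction

In the control of elliptic systems (see Lions, 1968) one often seeks a control $u$ whose state $y$ brings an observation $Cy$ as close as possible to a target. If the objective contains no coercive cost of the control, the optimal control need not be unique. A penalization of the state equation, as in Bergounioux (1992), then leads to auxiliary problems which may themselves be ill-posed.

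Hettich, Kaplan and Tichatschke (1997a), cited below as HKT, stabilize these problems by a proximal term acting on the control alone. They build on Rockafellar (1976) and Kaplan, Tichatschke (1994). Their one-step method changes the penalty parameter after each inexact proximal step. Their multi-step method keeps it fixed until a step shorter than a given threshold occurs. Theorem 1 of HKT asserts weak convergence of both methods when the control set is bounded and a Slater condition holds. Unbounded control sets and boundary control are studied in Hettich, Kaplan, Tichatschke (1997b), and parabolic problems in Kaplan, Tichatschke (1998). These extensions are not considered here.

The proof in HKT estimates the penalty error through $H^2$-bounds, an adjoint equation and a uniform bound for approximate multipliers. A separate construction handles the state constraint, and the iterates are then compared in a special norm on the state-control space. We replace this by three observations:

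- After the substitution $w=Ay-f$, the state equation reads $w=u$. All distances can be measured in $L_2$, and only those between controls have to be followed.
- One convex combination with the Slater point bounds the penalty error, with or without state constraints.
- Within an inner loop the penalized objective falls by a fixed amount per step. This ends the loop, and it also limits the number of steps which can lead away from a solution.

Several ingredients are known. The convex combination is the device of Robinson (1975), and a related construction appears in Section 4.2 of HKT. Inequality (12) below is the usual three-point inequality of proximal methods (cf. Güler, 1991, and Lemma 2 of HKT). As in HKT, the proof ends with the argument of Opial (1967). Summability of the reciprocal penalty weights, our condition $\sum r_i<\infty$, is familiar from Attouch, Czarnecki, Peypouquet (2011), whose schemes have no inner loops. We have not seen the counting argument of the third observation used for the multi-step method. It is this argument which removes the problem-dependent constants from the hypotheses.

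Section 2 specifies the problem. Section 3 contains the methods, two auxiliary estimates and the convergence theorem, with the theorem of HKT as a corollary. All proofs are in Section 4, and Section 5 gives an example.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $H=L_2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $a_{jl},a_0\in L_\infty(\Omega)$ satisfy, for some $c_0>0$, almost everywhere and for all $\xi\in\mathbb R^n$,

$$a_0\ge 0,\qquad \sum_{j,l}a_{jl}\xi_j\xi_l\ge c_0|\xi|^2. \tag{1}$$

This includes the smooth data of HKT. Put

$$Ay=-\sum_{j,l}\partial_j(a_{jl}\partial_l y)+a_0y,\qquad Y=\{y\in H_0^1(\Omega):Ay\in H\},\qquad \|y\|_Y=\|Ay\|. \tag{2}$$

By the Lax–Milgram theorem and Poincaré's inequality, $A$ maps $Y$ bijectively onto $H$, and $A^{-1}:H\to H_0^1(\Omega)$ is bounded. Thus $Y$ is a Hilbert space and $A:Y\to H$ is an isometric isomorphism. The space $X=Y\times H$ carries the norm $(\|Ay\|^2+\|u\|^2)^{1/2}$.

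We are given $f,\kappa_d\in H$, a bounded linear operator $C:H_0^1(\Omega)\to H$, a bounded closed convex set $U_{ad}\subset H$, and a closed convex set $G\subset Y$. The state belonging to a control $u$ is

$$y(u)=A^{-1}(f+u). \tag{3}$$

**Problem 1** *Minimize $J(u)=\|Cy(u)-\kappa_d\|^2$ subject to $u\in U_{ad}$ and $y(u)\in G$.*

This is Problem 2 of HKT. As there, we assume throughout the Slater condition

$$y(\tilde u)\in\operatorname{int}G\ \ (\text{in }Y)\quad\text{for some }\tilde u\in U_{ad}. \tag{4}$$

The choice $G=Y$ is allowed.

To eliminate the differential operator, set

$$w=Ay-f,\qquad K=A(G)-f,\qquad S=CA^{-1},\qquad F(w)=\|S(w+f)-\kappa_d\|^2. \tag{5}$$

The map $y\mapsto w$ is an affine isometry of $Y$ onto $H$ which takes $y(u)$ to $u$. Hence $K$ is closed and convex, $\tilde u\in U_{ad}\cap\operatorname{int}K$, and Problem 1 becomes

$$\text{minimize } F(v)\ \text{ subject to }\ v\in K\cap U_{ad}. \tag{6}$$

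The functional $F$ is non-negative, convex, continuous and bounded on bounded sets. The feasible set in (6) is non-empty and weakly compact, so the set $U^*$ of optimal controls is non-empty. We write $J^*$ for the optimal value and $D$ for the diameter of $U_{ad}$.

## 3. The penalty methods and their convergence

Let $\{r_i\}$, $\{\epsilon_i\}$, $\{\delta_i\}$ be positive sequences. For $a\in U_{ad}$ define

$$J_i(y,u)=\|Cy-\kappa_d\|^2+\frac1{r_i}\|Ay-f-u\|^2,\qquad \Psi_{i,a}(y,u)=J_i(y,u)+\|u-a\|^2. \tag{7}$$

In the variables (5), $J_i(y,u)$ equals

$$\Phi_i(w,u)=F(w)+\frac1{r_i}\|w-u\|^2. \tag{8}$$

Thus $\Psi_{i,a}$ is a continuous quadratic functional whose quadratic part is at least $r_i^{-1}\|w-u\|^2+\|u\|^2$. It is therefore strongly convex and has a unique minimizer $(\bar y,\bar u)$ on $G\times U_{ad}$. By a *step of level $i$ from $a$* we mean any pair $(y,u)\in G\times U_{ad}$ such that

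$$\|\nabla\Psi_{i,a}(y,u)-\nabla\Psi_{i,a}(\bar y,\bar u)\|_{X'}\le\epsilon_i. \tag{9}$$

Such pairs exist, since $(\bar y,\bar u)$ is one of them. The methods of HKT start from an arbitrary $u^0\in U_{ad}$ and run as follows.

**Method 1** *(one-step regularization).* For $i=1,2,\dots$, let $(y^i,u^i)$ be a step of level $i$ from $u^{i-1}$.

**Method 2** *(multi-step regularization).* For $i=1,2,\dots$:

(a) Put $u^{i,0}=u^{i-1}$ and $s=1$.

(b) Let $(y^{i,s},u^{i,s})$ be a step of level $i$ from $u^{i,s-1}$.

(c) If $\|u^{i,s}-u^{i,s-1}\|>\delta_i$, increase $s$ by one and return to (b). Otherwise put $s(i)=s$, $u^i=u^{i,s}$ and pass to level $i+1$.

The iterates of Method 2 are regarded as a single sequence, in the order in which they are computed.

We need two estimates. The first bounds the amount by which the penalized objective can fall below the optimal value.

**Proposition 1** *There is a constant $d\ge0$, depending only on the data of Problem 1, such that for all $i$*

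$$\Phi_i(w,u)\ge J^*-d\,r_i\qquad\text{for all }(w,u)\in K\times U_{ad}. \tag{10}$$

The second describes a single step.

**Proposition 2** *Let $(y,u)$ be a step of level $i$ from $a\in U_{ad}$, and put $w=Ay-f$, $\bar w=A\bar y-f$. Then*

$$\|u-\bar u\|\le\epsilon_i/\sqrt2,\qquad \|w-\bar w\|\le(1+r_i)\epsilon_i, \tag{11}$$

*and, for all $(w',u')\in K\times U_{ad}$,*

$$\Phi_i(\bar w,\bar u)+\|\bar u-a\|^2+\|\bar u-u'\|^2\le\Phi_i(w',u')+\|u'-a\|^2. \tag{12}$$

**Theorem 1** *Under the assumptions of Section 2, suppose that*

$$\sum_{i=1}^\infty(r_i+\epsilon_i)<\infty \tag{13}$$

*and*

$$\delta_i>\tfrac32\epsilon_i\ \text{ for all } i,\qquad \sum_{i=1}^\infty\Big(\frac{r_i+\epsilon_i}{\delta_i}\Big)^2<\infty. \tag{14}$$

*Then, for every $u^0\in U_{ad}$, Method 2 has $s(i)<\infty$ for all $i$. Moreover, there is an optimal control $\hat u$ such that $\{u^{i,s}\}$ converges weakly in $L_2(\Omega)$ to $\hat u$ and $\{y^{i,s}\}$ converges weakly in $Y$ to $y(\hat u)$.*

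*For the iterates $\{u^i\}$, $\{y^i\}$ of Method 1, the same convergence holds under (13) alone.*

**Corollary 1** (Theorem 1 of HKT) *The conclusions of Theorem 1 hold for Method 1 if*

$$\sup_i r_i<1,\qquad\sup_i\epsilon_i<1,\qquad\sum_{i=1}^\infty\sqrt{r_i}<\infty,\qquad\sum_{i=1}^\infty\epsilon_i<\infty. \tag{15}$$

*They hold for Method 2 if, in addition, there are constants $d_1,d_2>0$ such that for all $i$*

$$\frac1{2d_2}\Big(d_1r_i-\big(\delta_i-\tfrac12\epsilon_i\big)^2\Big)+\tfrac32\epsilon_i<0,\qquad\delta_i>\tfrac32\epsilon_i. \tag{16}$$

**Remark 1** In HKT, $d_1$ and $d_2$ are particular constants, supplied by their Proposition 5. The divisor $d_2$ is an upper bound for a distance and so is positive. The constant $d_1$ satisfies $J^*-J_i(\bar y,\bar u)<d_1r_i$ for every $a\in U_{ad}$. It is positive too, because $J_i(\bar y,\bar u)\le J^*$ when $a\in U^*$. Corollary 1 admits arbitrary positive constants, so it contains the original statement.

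**Remark 2** Conditions (13), (14) are strictly weaker than (15), (16), and they can be checked without knowing the problem. For instance, they allow $r_i=\epsilon_i=(i+1)^{-2}$ and $\delta_i=(i+1)^{-1}$, for which $\sum\sqrt{r_i}=\infty$.

## 4. Proofs

### 4.1. The auxiliary estimates

**Proof of Proposition 1:** By (4), $K$ contains a closed ball $B$ with centre $\tilde u$ and radius $\rho>0$. Let $M=\sup_BF<\infty$. Take $(w,u)\in K\times U_{ad}$ and put $t=\|w-u\|$. If $t=0$, then $w$ is feasible for (6) and (10) is clear. If $t>0$, put $x=\tilde u+\rho(u-w)/t\in B$. The point

$$v=\frac{\rho u+t\tilde u}{\rho+t}=\frac{\rho w+tx}{\rho+t}$$

lies in $U_{ad}$ by its first representation and in $K$ by its second. Since $F$ is convex and non-negative,

$$J^*\le F(v)\le\frac{\rho F(w)+tM}{\rho+t}\le F(w)+\frac M\rho\,t\le F(w)+\frac{t^2}{r_i}+\frac{M^2}{4\rho^2}\,r_i .$$

This is (10) with $d=M^2/(4\rho^2)$. ∎

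**Proof of Proposition 2:** Write $r=r_i$, $p=w-\bar w$ and $q=u-\bar u$. In the variables $(w,u)$, the difference of the gradients in (9) is $2(g_1,g_2)$, where

$$g_1=S^*Sp+\frac{p-q}{r},\qquad g_2=q+\frac{q-p}{r}.$$

The change of variables is isometric, so (9) says that $\|g_1\|^2+\|g_2\|^2\le\epsilon_i^2/4$. We have $(I+rS^*S)p=q+rg_1$ and $(1+r)q=p+rg_2$. As $S^*S$ is positive semi-definite, it follows that

$$\|p\|\le\|q\|+r\|g_1\|,\qquad(1+r)\|q\|\le\|p\|+r\|g_2\|.$$

Adding these gives $\|q\|\le\|g_1\|+\|g_2\|\le\epsilon_i/\sqrt2$. The first of them then gives $\|p\|\le(1+r)\epsilon_i$, which proves (11).

For (12), expand the quadratic functional $\Phi_i(w',u')+\|u'-a\|^2$ about its minimizer $(\bar w,\bar u)$ on the convex set $K\times U_{ad}$. The first-order term is non-negative on this set, and the second-order term is at least $\|u'-\bar u\|^2$. ∎

### 4.2. The convergence theorem

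**Proof of Theorem 1:** Consider Method 2. In Steps 1 and 2 we fix a level $i$ and omit it from the notation. Let $(\bar w^s,\bar u^s)$ be the exact minimizer belonging to the $s$-th step, and put

$$h_s=\Phi(\bar w^s,\bar u^s)\ge0,\qquad\theta=\epsilon/\sqrt2 .$$

By (14), $2\theta<\frac{2\sqrt2}{3}\delta<\frac{19}{20}\delta$.

*Step 1. The inner loop ends.* Suppose that $s\ge2$ and that the loop does not stop at $s$. Then $\|u^s-u^{s-1}\|>\delta$, so $\|\bar u^s-u^{s-1}\|>\delta-\theta>0$ by (11). Also $\|\bar u^{s-1}-u^{s-1}\|\le\theta$. Inequality (12) with $a=u^{s-1}$ and $(w',u')=(\bar w^{s-1},\bar u^{s-1})$ therefore gives $h_s+(\delta-\theta)^2\le h_{s-1}+\theta^2$. Hence

$$h_{s-1}-h_s\ge\delta(\delta-2\theta)\ge\delta^2/20. \tag{17}$$

Since $h_s\ge0$, this can happen only finitely often, and $s(i)<\infty$.

*Step 2. Few steps lead away from a solution.* Let $v\in U^*$ and $1\le s\le s(i)$. Inequality (12) with $a=u^{s-1}$ and $(w',u')=(v,v)$ yields

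$$\|\bar u^s-v\|^2\le\|u^{s-1}-v\|^2+J^*-h_s.$$

The points $u^s,\bar u^s,v$ lie in $U_{ad}$, so (11) gives $\|u^s-v\|^2-\|\bar u^s-v\|^2\le2D\epsilon$. Therefore

$$\|u^s-v\|^2-\|u^{s-1}-v\|^2\le\alpha_s:=J^*-h_s+2D\epsilon. \tag{18}$$

By Proposition 1, every $\alpha_s$ is at most $\eta:=dr+2D\epsilon$. By (17), the numbers $\alpha_1,\dots,\alpha_{s(i)-1}$ increase in steps of at least $\delta^2/20$. So at most $1+20\eta/\delta^2$ of them lie in $(0,\eta]$. Allowing also for the last index $s(i)$, and writing $\alpha^+=\max\{\alpha,0\}$, we obtain

$$\sum_{s=1}^{s(i)}\alpha_s^+\le2\eta+20\,\frac{\eta^2}{\delta^2}. \tag{19}$$

Since $\eta\le(d+2D)(r_i+\epsilon_i)$, the right-hand side is summable over $i$, by (13) and (14).

*Step 3. Passage to the limit.* Number all steps of all levels consecutively by $k=1,2,\dots$, and write $y_k,w_k,u_k,\bar w_k,\bar u_k,h_k,\alpha_k$ for the quantities above, with $u_0=u^0$. The level $i(k)$ of step $k$ tends to infinity by Step 1, so $r_{i(k)}\to0$ and $\epsilon_{i(k)}\to0$.

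For $v\in U^*$ put $V_k=\|u_k-v\|^2$. By (18) and (19),

$$V_k-V_{k-1}\le\alpha_k\le\alpha_k^+,\qquad\sum_k\alpha_k^+<\infty .$$

The sequence $V_k-\sum_{j\le k}\alpha_j^+$ is non-increasing and bounded below. Hence $\{V_k\}$ converges, for every $v\in U^*$. The displayed inequalities now force $\alpha_k\to0$, that is, $h_k\to J^*$. In particular $\|\bar w_k-\bar u_k\|^2\le r_{i(k)}h_k\to0$. Together with (11) this shows that

$$\|\bar w_k-u_k\|\to0,\qquad\|w_k-u_k\|\to0. \tag{20}$$

Let $\hat u$ be the weak limit of a subsequence of the bounded sequence $\{u_k\}$. By (20), it is also the weak limit of the corresponding points $\bar w_k\in K$. Closed convex sets are weakly closed, so $\hat u\in K\cap U_{ad}$. Since $F$ is weakly lower semicontinuous and $F(\bar w_k)\le h_k\to J^*$, we have $F(\hat u)\le J^*$. Thus $\hat u\in U^*$.

If $\hat u'$ is another such limit, then $\|u_k-\hat u\|^2-\|u_k-\hat u'\|^2$ converges, and hence so does $(u_k,\hat u-\hat u')$. Evaluating the limit along the two subsequences gives $(\hat u,\hat u-\hat u')=(\hat u',\hat u-\hat u')$, so $\hat u=\hat u'$. The whole sequence $\{u_k\}$ therefore converges weakly to $\hat u$. By (20) so does $\{w_k\}$, and consequently $y_k=A^{-1}(w_k+f)$ converges weakly in $Y$ to $y(\hat u)$.

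Finally, Method 1 is Method 2 with $\delta_i=1+D+2\epsilon_i$, because no step is longer than $D$. For this choice, (14) follows from (13). ∎

**Proof of Corollary 1:** Condition (15) implies (13), since $r_i\le\sqrt{r_i}$. From (16) we get $0<\delta_i-\frac12\epsilon_i<\delta_i$, and then

$$\delta_i^2>d_1r_i+3d_2\epsilon_i\ge c\,(r_i+\epsilon_i),\qquad c=\min\{d_1,3d_2\}>0.$$

Hence $\big((r_i+\epsilon_i)/\delta_i\big)^2\le(r_i+\epsilon_i)/c$, and (14) holds. ∎

The numerical factors in the first inequality of (16) play no role in this argument. It applies equally with any other positive factor in front of the last term $\epsilon_i$. It also applies with $\delta_i-\frac32\epsilon_i$ in place of $\delta_i-\frac12\epsilon_i$, which is the form used in the course of the proof in HKT.

## 5. A simple example

The following problem shows that the order $r_i$ in (10) is exact, and that restrictions on $\epsilon_i$ and $\delta_i$ are needed. Take $\Omega=(0,\pi)$, $Ay=-y''$, $f=0$, $G=Y$ and $e_j(x)=\sqrt{2/\pi}\,\sin jx$. Let

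$$Cy=(y,e_1)e_1,\qquad\kappa_d=e_1,\qquad U_{ad}=\{u\in H:\|u\|\le1,\ (u,e_1)=0\}.$$

Then $F(w)=((w,e_1)-1)^2$. Every admissible control is optimal, and $J^*=1$. The exact minimizer for a step of level $i$ from $a$ is

$$\bar u=a,\qquad\bar w=a+\frac{r_i}{1+r_i}\,e_1,\qquad\text{with}\quad J^*-\Phi_i(\bar w,\bar u)=\frac{r_i}{1+r_i}.$$

So the penalty error is of exact order $r_i$.

Now add $\tau e_2$ to both $\bar w$ and $\bar u$. In the notation of Section 4.1 this gives $g_1=0$ and $g_2=\tau e_2$. The result is therefore a step of level $i$ whenever $|\tau|\le\epsilon_i/2$ and $a+\tau e_2\in U_{ad}$.

Starting from $u^0=0$, Method 1 may thus produce $u^i=t_ie_2$ for any numbers $t_i\in[0,1]$ with $t_0=0$ and $|t_i-t_{i-1}|\le\epsilon_i/2$. If $\sum\epsilon_i=\infty$, these numbers can take both values $0$ and $1$ infinitely often, and weak convergence fails. Likewise, if $\delta_1<\epsilon_1/2\le1$, the first inner loop of Method 2 may alternate between $0$ and $\frac12\epsilon_1e_2$ without ever stopping.
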